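\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\blank}{\circ}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tX}{\widetilde{X}}

\title{Argument Stability and Sample Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the fast-rate generalization bound of Liu, Lugosi, Neu and Tao for
argument-stable learning algorithms. The assumptions are unchanged and both constants are smaller.
The proof compares the training sample with a \emph{thinned} copy, from which examples have been
erased at random. This comparison follows from $e^x\ge 1+x$ by induction, and it replaces
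Talagrand's concentration inequality together with the reweighting and fixed-point arguments built
on it. The remaining steps are classical and are also proved in full.
\end{abstract}

\section{Introduction}

Stability explains generalization by a property of the learning algorithm: if no single example has
much influence on the output, then the empirical risk of the output cannot be far below its risk.
\citet{bousquet2002} proved exponential tail bounds of this kind for algorithms whose losses change
by at most $\beta$ when one example is replaced; \citet{hardt2016} studied this property for
stochastic gradient descent; and \citet{liu2017} introduced \emph{argument stability}, which asks
that the hypothesis itself move by at most $\alpha(n)$ in norm. The main result of the last paper
(Theorem~2 there) concerns linear prediction in a Hilbert space, with features of norm at most $B$
and an $L$-Lipschitz loss with values in $[0,M]$. It states that for every $a>1$, with probability
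at least $1-2\delta$, the risk $R$ and the empirical risk $R_S$ of the output $h_S$ satisfy
\begin{equation}\label{eq:original}
R(h_S)-\frac{a}{a-1}R_S(h_S)\le 8LB\sqrt{2\log(2/\delta)}\,\alpha(n)
+\frac{(6a+8)M\log(1/\delta)}{3n}~.
\end{equation}

Much subsequent work assumes only stability of the losses. \citet{feldman2019} and
\citet{bousquet2020} obtained nearly optimal bounds in that setting; \citet{klochkov2021} proved an
analogue of \eqref{eq:original} with a stability term of order $\beta\log n\log(1/\delta)$;
\citet{nguyen2026a,nguyen2026b} removed the factor $\log n$ from such bounds; and
\citet{dewasurendra2026} showed that a term $\beta\log(1/\delta)$ in the generalization error is
unavoidable in general. Substituting $\beta=LB\alpha(n)$ in these upper bounds does not recover
\eqref{eq:original}, whose stability term grows only as $\sqrt{\log(1/\delta)}$. The original proof
is the only earlier proof of the full statement that we know of.

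That proof first confines $h_S$ to a small ball, using a martingale inequality of
\citet{pinelis1994}. It then controls the ball by the method of \citet{bartlett2005}: the losses are
reweighted to limit their variance, Talagrand's concentration inequality for empirical processes is
applied to the reweighted class, a fixed-point equation is solved for the variance level, and the
reweighting is undone.

In this paper we keep the ball of \citet{liu2017} and dispense with those four steps. The idea is
that discounting the risk by a factor $\theta<1$ corresponds to keeping each example with
probability $\theta$. We show that the \emph{exponential moment} of the discounted empirical process
is controlled by the \emph{expectation} of an ordinary centered process on the thinned sample. No
variance has to be estimated. Including the martingale and contraction steps, the proof relies only
on the inequalities of Markov, Jensen and Cauchy--Schwarz.

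The closest precedent we know for the comparison is the bicriterion inequality of \citet{alon2024}.
They use the entropy method to bound the upper tail of an increasing Lipschitz function of a thinned
Bernoulli vector in terms of its mean before thinning. Our Lemma~\ref{lem:thin} is a counterpart for
the opposite tail, with the two samples in exchanged roles. In learning theory, \citet{kanade2022}
avoid Talagrand's inequality in a different way, by applying an exponential Efron--Stein inequality
to offset processes.

Section~\ref{sec:setting} fixes the setting and locates the output of a stable algorithm.
Section~\ref{sec:main} proves the generalization bound. Section~\ref{sec:applications} evaluates it
for two standard algorithms, and Section~\ref{sec:conclusion} closes with two questions.

\section{Argument Stability and Concentration of the Output}\label{sec:setting}

Let $H$ be a subset of a separable Hilbert space $\mathfrak{B}$. The training sample
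$S=(Z_1,\ldots,Z_n)$ consists of independent copies of an example $Z=(X,Y)\in\mathcal{Z}$, whose
feature vector $X\in\mathfrak{B}$ satisfies $\|X\|\le B$. A learning algorithm is a measurable map
$S\mapsto h_S\in H$. For a measurable loss $\ell:H\times\mathcal{Z}\to[0,M]$, write
\[
R(h)=\E\,\ell(h,Z)\qquad\text{and}\qquad R_S(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i)~.
\]
Let $S^i$ be obtained from $S$ by drawing its $i$-th example afresh. The next two definitions are
those of \citet{liu2017}.

\begin{defi}[Uniform Argument Stability]
We call the algorithm $\alpha(n)$-uniformly argument stable when
$\|h_S-h_{S^i}\|\le\alpha(n)$ almost surely for each $i$.
\end{defi}

\begin{defi}[Lipschitz Loss]
We call the loss $L$-Lipschitz when $|\ell(h,z)-\ell(g,z)|\le L|\langle h-g,x\rangle|$ for all
$h,g\in H$ and $z=(x,y)\in\mathcal{Z}$.
\end{defi}

A Lipschitz loss is continuous in $h$. All suprema below may therefore be restricted to countable
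dense sets, and are measurable. For the same reason, if $\|X\|\le B$ and $\ell(h,Z)\le M$ are only
assumed almost surely, deleting one null set from $\mathcal{Z}$ makes them hold everywhere.

For a stable algorithm, replacing the examples one by one shows that the outputs on two independent
samples are almost surely within distance $n\alpha(n)$. Hence $h_S$ is essentially bounded, and
$\bar h=\E h_S$ exists. The following statement is the Hilbert space case of Lemma~1 of
\citet{liu2017}. We prove it directly, by the hyperbolic cosine method of \citet{pinelis1994}; see
also \citet{kallenberg1991}.

\begin{lemm}\label{lem:ball}
Let $\delta\in(0,1)$ and $r=\alpha(n)\sqrt{2n\log(2/\delta)}$. The output of an
$\alpha(n)$-uniformly argument stable algorithm satisfies $\Prob(\|h_S-\bar h\|>r)\le\delta$.
\end{lemm}

\begin{proof}
Write $\alpha=\alpha(n)$. We may assume $\alpha>0$, since otherwise $h_S=\bar h$ almost surely. Let
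$\E_t$ denote expectation given $Z_1,\ldots,Z_t$, and let $V_t=\E_t h_S-\bar h$, so that $V_0=0$ and
$V_n=h_S-\bar h$. The increment $D_t=V_t-V_{t-1}=\E_t(h_S-h_{S^t})$ satisfies $\|D_t\|\le\alpha$ and
$\E_{t-1}D_t=0$.

Put $v=\|V_{t-1}\|$ and $w=\langle V_{t-1},D_t\rangle/(\alpha v)$, with $w=0$ if $v=0$. Then
$|w|\le1$, $\E_{t-1}w=0$, and
\[
\|V_t\|^2\le v^2+2w\alpha v+\alpha^2=\frac{1+w}{2}(v+\alpha)^2+\frac{1-w}{2}(v-\alpha)^2~.
\]
For $\lambda>0$, the function $s\mapsto\cosh(\lambda\sqrt s)$ is a power series with nonnegative
coefficients, so it is increasing and convex on $[0,\infty)$. Therefore
\[
\E_{t-1}\cosh(\lambda\|V_t\|)\le
\frac{\cosh(\lambda(v+\alpha))+\cosh(\lambda(v-\alpha))}{2}
=\cosh(\lambda\alpha)\cosh(\lambda\|V_{t-1}\|)~.
\]
Thus $\E\cosh(\lambda\|V_n\|)\le\cosh(\lambda\alpha)^n\le e^{n\lambda^2\alpha^2/2}$. Markov's
inequality gives $\Prob(\|V_n\|>r)\le2e^{n\lambda^2\alpha^2/2-\lambda r}$, which equals $\delta$ for
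$\lambda=r/(n\alpha^2)$.
\end{proof}

\section{Sample Thinning and Generalization Bound}\label{sec:main}

Lemma~\ref{lem:ball} lets us restrict attention to the deterministic, nonempty set
\[
B_r=\{h\in H:\|h-\bar h\|\le r\}~,
\]
which \citet{liu2017} call the \emph{algorithmic hypothesis class}. We study this class on a sample
with erasures.

\begin{defi}[Thinned Sample]
Adjoin to $\mathcal{Z}$ a blank example $\blank$, with feature vector $0$ and with
$\ell(h,\blank)=0$ for every $h$. For $\theta\in(0,1)$, the $\theta$-thinned sample
$\tS=(\tZ_1,\ldots,\tZ_n)$ has $\tZ_i=Z_i$ with probability $\theta$ and $\tZ_i=\blank$ otherwise.
These choices are independent of each other and of $S$. We write $\tX_i$ for the feature vector of
$\tZ_i$.
\end{defi}

The whole argument concerns a single function of $n$ possibly blank examples,
\[
\Phi(z_1,\ldots,z_n)=\sup_{h\in B_r}\sum_{i=1}^n\bigl(\theta R(h)-\ell(h,z_i)\bigr)~.
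\]
On the full sample, $\Phi(S)=\theta n\sup_{h\in B_r}(R(h)-\theta^{-1}R_S(h))$ is the quantity we
need to bound. On the thinned sample every summand is centered, because
$\E\,\ell(h,\tZ_i)=\theta R(h)$. The mean of $\Phi(\tS)$ can therefore be bounded by the usual
symmetrization and contraction arguments \citep{ledoux1991,meir2003}, which we write out.

\begin{lemm}\label{lem:mean}
If the loss is $L$-Lipschitz, then $\E\,\Phi(\tS)\le2LBr\sqrt{\theta n}$.
\end{lemm}

\begin{proof}
All suprema are over $B_r$. Let $(\tZ_i')$ be an independent copy of $\tS$, and let $\sigma_i$ be
independent uniform signs. By Jensen's inequality and the exchangeability of each pair
$(\tZ_i,\tZ_i')$,
\[
\E\,\Phi(\tS)\le\E\sup_h\sum_{i=1}^n\sigma_i\bigl(\ell(h,\tZ_i')-\ell(h,\tZ_i)\bigr)
\le2\,\E\sup_h\sum_{i=1}^n\sigma_i\ell(h,\tZ_i)~.
\]
For a bounded function $A$ on $B_r$, a possibly blank example $z$ with feature vector $x$, and a
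uniform sign $\sigma$,
\begin{align*}
2\,\E_\sigma\sup_h\bigl(A(h)+\sigma\ell(h,z)\bigr)
&=\sup_{h,g}\bigl(A(h)+A(g)+\ell(h,z)-\ell(g,z)\bigr)\\
&\le\sup_{h,g}\bigl(A(h)+A(g)+L|\langle h-g,x\rangle|\bigr)\\
&=2\,\E_\sigma\sup_h\bigl(A(h)+\sigma L\langle h-\bar h,x\rangle\bigr)~.
\end{align*}
In the last step, the symmetry between $h$ and $g$ lets us drop the absolute value. Apply this to
$\sigma_1,\ldots,\sigma_n$ in turn, each time conditioning on all other variables. With the
Cauchy--Schwarz inequality, we get
\[
\E\,\Phi(\tS)\le2L\,\E\sup_h\Bigl\langle h-\bar h,\sum_{i=1}^n\sigma_i\tX_i\Bigr\rangle
\le2Lr\Bigl(\sum_{i=1}^n\E\|\tX_i\|^2\Bigr)^{1/2}\le2LBr\sqrt{\theta n}~.\qedhere
\]
\end{proof}

The difficulty is to pass from an expectation to a tail bound without adding a term of order
$n^{-1/2}$ to the risk. Thinning does this, and gives the following result.

\begin{thm}\label{thm:main}
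Let $\mathfrak{B}$ be a separable Hilbert space, let $\|X\|\le B$, and let the loss be
$L$-Lipschitz with values in $[0,M]$. Fix $a>1$ and $\delta\in(0,1)$. With probability at least
$1-2\delta$, the output of an $\alpha(n)$-uniformly argument stable algorithm satisfies
\begin{equation}\label{eq:main}
R(h_S)-\frac{a}{a-1}R_S(h_S)\le2\sqrt2\,LB\sqrt{2\log(2/\delta)}\,\alpha(n)
+\frac{(a+1)M\log(1/\delta)}{n}~.
\end{equation}
Since $2\sqrt2<8$ and $a+1<(6a+8)/3$, this implies \eqref{eq:original}.
\end{thm}

The proof needs one more lemma, which takes the place of Talagrand's inequality and the
localization argument. As in the proof of the bounded differences inequality
\citep{mcdiarmid1989}, we integrate one coordinate at a time. Here, however, no error accumulates,
because the chance of erasure pays for each step in full.

\begin{lemm}[Thinning Inequality]\label{lem:thin}
Let $u>0$, and let $f:(\mathcal{Z}\cup\{\blank\})^n\to\mathbb{R}$ be bounded and measurable. Suppose
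that replacing any one argument by $\blank$ increases $f$ by an amount in $[0,u]$. Then, for
$\theta=1/(1+u)$,
\[
\E\,e^{f(S)}\le e^{\E f(\tS)}~.
\]
\end{lemm}

\begin{proof}
For $n=1$, let $\Delta=f(\blank)-f(Z_1)\in[0,u]$. Then
$e^{-\Delta}\le\frac{1}{1+\Delta}=1-\frac{\Delta}{1+\Delta}\le1-\theta\Delta$, so
\[
\E\,e^{f(Z_1)}\le e^{f(\blank)}(1-\theta\,\E\Delta)\le e^{f(\blank)-\theta\,\E\Delta}
=e^{\E f(\tZ_1)}~.
\]
For $n>1$, let $g(z_1,\ldots,z_{n-1})=\E f(z_1,\ldots,z_{n-1},\tZ_n)$. Averaging preserves the
assumption on $f$, so $g$ satisfies it too. Applying the case $n=1$ to the last coordinate, and
then the induction hypothesis to $g$, gives
\[
\E\,e^{f(S)}\le\E\,e^{g(Z_1,\ldots,Z_{n-1})}\le e^{\E g(\tZ_1,\ldots,\tZ_{n-1})}
=e^{\E f(\tS)}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=a/(a+1)$. Replacing $z_i$ by $\blank$ increases the sum indexed by $h$ in the
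definition of $\Phi$ by $\ell(h,z_i)\in[0,M]$. It therefore increases the supremum by an amount in
$[0,M]$, and Lemma~\ref{lem:thin} applies to $f=\Phi/(aM)$ with $u=1/a$. By Markov's inequality and
Lemma~\ref{lem:mean}, with probability at least $1-\delta$,
\[
\Phi(S)\le\E\,\Phi(\tS)+aM\log(1/\delta)\le2LBr\sqrt{\theta n}+aM\log(1/\delta)~.
\]
By Lemma~\ref{lem:ball}, $h_S\in B_r$ with probability at least $1-\delta$. When both events occur,
\[
R(h_S)-\frac{a+1}{a}R_S(h_S)\le\frac{\Phi(S)}{\theta n}
\le\frac{2LBr}{\sqrt{\theta n}}+\frac{(a+1)M\log(1/\delta)}{n}~.
\]
This yields \eqref{eq:main}, because $R_S\ge0$, $\frac{a+1}{a}\le\frac{a}{a-1}$, $\theta\ge\frac12$
and $r=\alpha(n)\sqrt{2n\log(2/\delta)}$.
\end{proof}

\section{Applications}\label{sec:applications}

Any almost sure bound on $\|h_S-h_{S^i}\|$ can be inserted into Theorem~\ref{thm:main}. We
illustrate this with two known stability estimates. In both, $H$ is closed and convex, the
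assumptions of the theorem on the features and the loss hold, and the loss is convex in $h$.

\subsection{Regularized Empirical Risk Minimization}

Let $h_S$ minimize $R_S(h)+\lambda\|h\|^2$ over $H$, where $\lambda>0$, and put
$d=\|h_S-h_{S^i}\|$. We follow \citet{bousquet2002}. By strong convexity, the objective for $S$ is
larger at $h_{S^i}$ than at $h_S$ by at least $\lambda d^2$, and the same holds with $S$ and $S^i$
exchanged. When the two inequalities are added, the penalties and the shared examples cancel,
leaving $2\lambda d^2\le2LBd/n$. We may thus take $\alpha(n)=LB/(\lambda n)$, and with probability
at least $1-2\delta$,
\[
R(h_S)-\frac{a}{a-1}R_S(h_S)\le\frac{4L^2B^2\sqrt{\log(2/\delta)}}{\lambda n}
+\frac{(a+1)M\log(1/\delta)}{n}~.
\]

\subsection{Projected Stochastic Gradient Descent}

Let $\mathfrak{B}$ be Euclidean. Suppose that each $\ell(\cdot,z)$ extends to a convex function on
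$\mathfrak{B}$ whose gradient is $s$-Lipschitz and has norm at most $LB$ on $H$. Starting from a
fixed point of $H$, make $K$ passes through the sample in a fixed order, with updates
$h\leftarrow\Pi_H(h-\eta\nabla\ell(h,Z_j))$. Here $\Pi_H$ is the projection onto $H$ and
$0<\eta\le2/s$.

Each update is nonexpansive \citep{hardt2016}. The runs on $S$ and $S^i$ can therefore move apart
only at the $K$ steps that use the $i$-th example, and by at most $2\eta LB$ at each of them. The
last iterate $h_S$ is thus stable with $\alpha(n)=2K\eta LB$, and with probability at least
$1-2\delta$,
\[
R(h_S)-\frac{a}{a-1}R_S(h_S)\le8K\eta L^2B^2\sqrt{\log(2/\delta)}
+\frac{(a+1)M\log(1/\delta)}{n}~.
\]

\section{Conclusion}\label{sec:conclusion}

We proved the main theorem of \citet{liu2017} from first principles, with smaller constants. The
factor in front of the empirical risk allows a fraction of the sample to be erased. Because erasing
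an example can only increase $\Phi$, and by at most $M$, a bound in expectation on the thinned sample
becomes a bound in high probability on the full one.

Two questions remain. First, the argument uses the nonnegativity of the loss, and we do not know
whether a similar comparison can handle signed excess losses under a Bernstein condition. Second,
Lemma~\ref{lem:thin} uses no linear structure, so one may ask whether it can also shorten the proofs
of fast rates that assume only stability of the losses.

\end{document}
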